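# Multilinear Monomials with Mixed Sign Domains: The Number of Cases in a Facet Description

Claude

*Autonomous unpublished manuscript*

**Abstract.** The envelopes of a trilinear monomial over a box are given by a short table. The signs of the bounds and a few auxiliary inequalities select a case, and each case has an explicit list of facets. This paper bounds the length of such a table for the monomial $x_1\cdots x_n$. For every sign pattern of nonzero bounds, at least $n^{(1-o(1))n^2}$ cases are needed when the facet coefficients are rational functions of the bounds. The exponent, including its leading constant, is sharp when all but $o(n/\sqrt{\log n})$ variables have bounds of opposite signs. For arbitrary sign patterns, $n^{O(n^2\log n)}$ cases suffice. This last estimate follows from a bound on the number of triangulations of the cube induced by any polynomially parametrized family of multilinear functions.

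**Key words:** Concave envelope, Convex envelope, Hyperplane arrangement, Multilinear monomial, Regular triangulation

## 1. Introduction

A branch and bound algorithm changes the variable bounds at every node, so it is useful to have the envelopes of a nonconvex term as formulas in those bounds. For a bilinear term one list of formulas serves all boxes (McCormick, 1976; Al-Khayyal and Falk, 1983). Multilinear monomials of higher degree also have polyhedral envelopes (Rikun, 1997), but the correct list depends on the box. Meyer and Floudas (2003, 2004) found all the lists in degree three. When every variable has bounds of opposite signs, their convex envelope has three lists up to permutation of the variables, selected by four auxiliary inequalities.

In arbitrary degree, explicit descriptions are known for special boxes. Over a positive box the concave envelope always comes from the same triangulation (Tawarmalani et al., 2013). Adams et al. (2019) treat boxes symmetric about the origin and positive boxes with a constant ratio of bounds. Lee et al. (2026) treat nonnegative boxes with at most one positive lower bound. Here we ask how long a table covering all boxes of a given sign pattern must be. We know of no earlier asymptotic lower bound. The standard method for counting polytopes (Goodman and Pollack, 1986; Alon, 1986) gives the upper bound $2^{O(n^3)}$.

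Let $n\ge2$ and $\mathbf x=\prod_i[\underline x_i,\overline x_i]$, with nonzero bounds and $\underline x_i<\overline x_i$. The *sign pattern* records whether each interval is positive, negative or *mixed*, the last meaning $\underline x_i<0<\overline x_i$. Let $M$ be the set of mixed variables. The others are *definite* and form a set $D$ of size $k$.

The *reference bound* of a mixed variable is its upper bound. That of a definite variable is its bound of smaller absolute value. Let $\rho_i$ be the other bound divided by the reference bound, so $\rho_i<0$ on $M$ and $\rho_i>1$ on $D$. We identify a vertex of $\mathbf x$ with the set $S$ of variables not at their reference bounds, and with its incidence vector in $\{0,1\}^n$. At the vertices, the monomial is a constant multiple of
$$h(S)=\prod_{i\in S}\rho_i .$$
The sign pattern fixes the sign of that constant. We write $a(S)=\sum_{i\in S}a_i$ for a vector $a$, and $\log$ has base two.

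A *lower face* of a function $g$ on $X\subseteq\{0,1\}^n$ is the set of all minimizers of $g+\ell$, for some affine $\ell$. A *circuit* $Z$ is a minimal affinely dependent set of vertices. Its affine dependence $\lambda$ is unique up to scaling, and splits $Z$ into the sets $Z^+$ and $Z^-$ where $\lambda$ is positive and negative. A function $g$ on $\{0,1\}^n$ is *generic* if $\lambda\cdot g\ne0$ for every circuit. A box is generic if $h$ is. Such boxes form an open dense set, since each $\lambda\cdot h$ is a nonzero polynomial in $\rho$.

The lower faces of a generic function form its *lower triangulation* of the cube (De Loera et al., 2010). The $n$-dimensional faces, or *cells*, correspond to the facets of its convex envelope. The *case* of a generic box is the pair of lower triangulations of $h$ and $-h$. The number of cases for a sign pattern depends only on $n$ and $k$, and we denote it by $T(n,k)$.

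A *list* is a finite set of inequalities $w\ge\ell(x)$ or $w\le\ell(x)$, where the coefficients of the affine functions $\ell$ are rational functions of the bounds. A *table* for a sign pattern is a finite collection of lists with the following property. For each box with that pattern, some list is defined at the box and, together with $x\in\mathbf x$, describes the convex hull of the graph of $x_1\cdots x_n$. Redundant inequalities are allowed, and the rule for selecting the list is arbitrary.

PROPOSITION 1.1. *The smallest number of lists in a table is $T(n,k)$.*

The proof is in the appendix.

## 2. Sign Vectors and Circuits

We use two published estimates. The first is due to Warren (1968). For the version that allows zero signs, see Pollack and Roy (1993).

LEMMA 2.1. *A collection of $N$ real polynomials of degree at most $d$ in $p$ variables, with $N,d\ge1$, has at most $(8edN)^p$ sign vectors in $\{-,0,+\}^N$.*

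LEMMA 2.2 (Odlyzko, 1988). *Choose $p\le N-10N/\ln N$ vectors independently and uniformly from $\{\pm1\}^N$. The probability that their span contains a $\pm1$ vector other than these vectors and their negatives is $O(p^3(3/4)^N)$.*

Two elementary facts will also be used. A lower face of the restriction of $g$ to a face of the cube is a lower face of $g$. An affinely independent lower face persists under small perturbations of $g$, since the perturbation on that face can be cancelled by a small affine function. In particular, each case occurs on an open set of boxes.

The next lemma, proved in the appendix, is a limiting form of the usual flip across a circuit.

LEMMA 2.3. *Let a circuit $Z$, with dependence $\lambda$, be a lower face of $g_0:X\to\mathbb R$. The following holds for every $g$ sufficiently close to $g_0$. Suppose functions $G_\varepsilon$ on $\{0,1\}^n$ tend to $g$ on $X$, and to $+\infty$ off $X$, as $\varepsilon\downarrow0$. If $\lambda\cdot g>0$ (respectively $<0$), then $Z^-$ (respectively $Z^+$) is a lower face of $G_\varepsilon$ for all small $\varepsilon$.*

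## 3. Main Results: Lower Bounds

THEOREM 3.1. *Uniformly for $0\le k\le n$, as $n\to\infty$,*
$$\log T(n,k)\ \ge\ n^2\log n-O(n^2\log\log n).$$
*The bound already holds for the lower triangulations of $h$ alone. For $k=0$ these belong to the convex envelope, and the boxes may be taken in any prescribed neighbourhood of $[-1,1]^n$.*

The cube has only $2^nn!$ symmetries, so identifying symmetric cases does not change this estimate.

COROLLARY 3.2. *Fix any sign pattern.*

1. *If the signs of $N$ polynomials of degree at most $d$ in the bounds determine the case of every generic box, then $dN\ge n^{(1-o(1))n}$.*
2. *A procedure that identifies the case by adaptive yes/no tests needs at least $(1-o(1))n^2\log n$ tests on some box.*

For the first statement, set the reference bounds to $\pm1$ and apply Lemma 2.1 in the $n$ variables $\rho_i$. For the second, count the leaves of the decision tree.

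### 3.1. ILLUSTRATION

The smallest instance of our construction has five mixed variables, $x_i\in[\rho_i,1]$. Take
$$\rho_1=-1,\qquad \rho_2=\rho_3=-e^{7\varepsilon^2/2},\qquad \rho_4=-e^{\varepsilon a_4},\qquad \rho_5=-e^{\varepsilon a_5},$$
with $a_4\ne a_5$ fixed near $1$. The triangles
$$Z^+=\{\{2\},\{4\},\{1,2,3,4,5\}\},\qquad Z^-=\{\{1\},\{2,3,4\},\{2,4,5\}\}$$
have the same barycentre. For small $\varepsilon$ exactly one is a lower face, and it is $Z^-$ precisely when
$$\rho_2+\rho_4+\rho_1\rho_2\rho_3\rho_4\rho_5>\rho_1+\rho_2\rho_3\rho_4+\rho_2\rho_4\rho_5 .$$
The left side minus the right side is $\tfrac72\varepsilon^3(a_4-a_5)+O(\varepsilon^4)$. In the general construction, $x_4$ and $x_5$ are replaced by many blocks of variables. Each way of dividing the variables among the blocks supplies an auxiliary inequality of this kind.

## 4. Main Results: Upper Bounds

The first bound applies to arbitrary vertex values, and hence to arbitrary multilinear functions.

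THEOREM 4.1. *Let $n\ge2$, and let the values $g_\theta(S)$, $S\in\{0,1\}^n$, be polynomials of degree at most $d$ in $\theta\in\mathbb R^p$, where $d\ge1$. The generic members of this family have at most*
$$(d\,n^n)^{O(p\log n)}$$
*distinct lower triangulations.*

THEOREM 4.2. *Uniformly for $0\le k\le n$,*
$$\log T(n,k)\ \le\ n^2\log n+O\big(n^2+k^2\log^2(k+2)\big).$$
*For $k=0$, the case is determined by the signs of $n!\,2^{O(n)}$ polynomials of degree $n$ in the bounds.*

Thus Corollary 3.2(1) is sharp for $k=0$. Combining Theorems 3.1 and 4.2 gives the following.

COROLLARY 4.3. *If $k=o(n/\sqrt{\log n})$, and in particular if every variable is mixed, then*
$$T(n,k)=n^{(1+o(1))n^2}.$$
*For every $k$, $\;n^{(1-o(1))n^2}\le T(n,k)\le n^{O(n^2\log n)}$.*

## 5. Proofs of the Bounds

### 5.1. A CIRCUIT FOR EVERY PARTITION

Let $q\ge2$ be even. Let $\Pi$ consist of $qb'$ mixed and $qb''$ definite variables, where $b=b'+b''\ge1$. An ordered partition $\pi=(B_1,\dots,B_q)$ of $\Pi$ is *admissible* if each block has $b'$ mixed and $b''$ definite variables. Put $Y_m=B_1\cup\dots\cup B_m$ and $Y_0=\emptyset$.

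PROPOSITION 5.1. *Assume one of the following:*

- *(A) $b'$ is odd, and at least $q+1$ mixed variables lie outside $\Pi$;*
- *(B) $b'=0$, and at least $3(q+1)$ definite variables lie outside $\Pi$.*

*Then there are reals $\omega_1,\dots,\omega_q$, of which the first $q-1$ are algebraically independent over $\mathbb Q$, and a circuit $Z_\pi$ for each admissible $\pi$, with the following property. For every sufficiently small $\delta\in\mathbb R^\Pi$ there is a generic box such that, for all admissible $\pi$, the set $Z_\pi^-$ (respectively $Z_\pi^+$) is a lower face of $h$ whenever*
$$\sum_{j=1}^q\omega_j\,\delta(B_j)>0\quad(\text{respectively }<0).\tag{5.1}$$

*Proof.* We work on the face of the cube where the variables not mentioned below are at their reference bounds. Their ratios $\rho_i$ are arbitrary. We define a box depending on $\delta$ and $\varepsilon$, but not on $\pi$, and apply Lemma 2.3 for each $\pi$. There are finitely many partitions, so one small $\varepsilon$ serves for all of them. A final perturbation makes the box generic.

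*Case (A).* Label $q+1$ mixed variables outside $\Pi$ by $0,1,\dots,q$. Choose algebraically independent $\nu_1,\dots,\nu_{q-1}\in(1,2)$. Set
$$\nu_0=\nu_q=2,\qquad \gamma_0=0,\qquad \gamma_j=\nu_{j-1}+\nu_j\quad(1\le j\le q).$$
Put $a_i=1/b+\delta_i>0$ for $i\in\Pi$. Define the box by
$$|\rho_i|=e^{\varepsilon a_i}\quad(i\in\Pi),\qquad \rho_j=-e^{\varepsilon^2\gamma_j}\quad(0\le j\le q).$$
A vertex is $Y\cup J$, with $Y\subseteq\Pi$ and $J\subseteq\{0,\dots,q\}$, and
$$|h(Y\cup J)|=e^{\varepsilon a(Y)}+\varepsilon^2\gamma(J)+\varepsilon^3a(Y)\gamma(J)+O(\varepsilon^4).\tag{5.2}$$

Fix $\pi$. Write $t_m=a(Y_m)$ and $\xi_m=a(Y\cap B_m)$. The affine function
$$E(Y)=1+\sum_{m=1}^q\frac{e^{\varepsilon t_m}-e^{\varepsilon t_{m-1}}}{t_m-t_{m-1}}\,\xi_m$$
equals $e^{\varepsilon a(Y)}$ at $Y_0,\dots,Y_q$. In general,
$$E(Y)-e^{\varepsilon a(Y)}=\frac{\varepsilon^2}{2}\sum_m\xi_m\Big(t_m+t_{m-1}-\xi_m-2\sum_{l<m}\xi_l\Big)+O(\varepsilon^3).\tag{5.3}$$
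The $m$th bracket is nonnegative, and vanishes only if $Y\supseteq Y_m$. So the sum is positive unless $Y$ is one of the sets $Y_m$.

Because $b'$ is odd, $h(Y_m\cup J)$ is negative exactly when $|J|\not\equiv m\pmod2$. Let $X$ be the set of these vertices, for $0\le m\le q$. By (5.2) and (5.3),
$$G_\varepsilon=\varepsilon^{-3}\big(h+E(Y)+\varepsilon^2\gamma(J)\big)$$
tends to $+\infty$ off $X$. On $X$ it tends to
$$g(Y_m\cup J)=-t_m\gamma(J).$$
The functions $G_\varepsilon$ and $h$ have the same lower faces.

Let $g_0$ be $g$ at $\delta=0$, where $t_m=m$. Define
$$\beta_0(t)=-2,\qquad \beta_j(t)=\nu_j+\gamma_j(t-j)\quad(1\le j\le q).$$
Up to a linear function of $J$, $g_0(Y_m\cup J)$ equals $-\sum_{j\in J}\beta_j(m)$. Without the parity condition, this is minimized by $P_m=\{1,\dots,m\}$. That set has the wrong parity. So for fixed $m$, the minimizers in $X$ have $J=P_m\triangle\{j\}$, where $j$ minimizes $|\beta_j(m)|$.

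For $j\ge1$ we have $|\beta_j(j-1)|=\nu_{j-1}$ and $|\beta_j(j)|=\nu_j$, while $|\beta_j(m)|>3$ at all other integers. Hence the minimizing indices are exactly $m$ and $m+1$, read modulo $q+1$. Put
$$z_m=Y_m\cup(P_m\triangle\{m\}),\qquad z'_m=Y_m\cup(P_m\triangle\{m+1\}).$$
The sets $Y_m$ are affinely independent, so every function of $m$ is affine on $X$. Subtracting the minimum for each $m$ shows that $Z_\pi=\{z_m,z'_m:0\le m\le q\}$ is a lower face of $g_0$.

For the same reason, an affine dependence on $Z_\pi$ has opposite coefficients at $z_m$ and $z'_m$. In terms of unit vectors, the differences $z'_m-z_m$ are
$$e_1-e_0,\quad e_1+e_2,\quad\dots,\quad e_{q-1}+e_q,\quad e_q+e_0 .$$
Since $q$ is even, their alternating sum vanishes, and up to scaling this is their only linear relation. So $Z_\pi$ is a circuit, with $\lambda(z'_m)=-\lambda(z_m)=(-1)^m$. Setting $\gamma_{q+1}=0$, we obtain
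$$\lambda\cdot g=-\sum_{m=0}^q(-1)^mt_m(\gamma_m+\gamma_{m+1})=-\sum_{j=1}^q(-1)^j\gamma_j\big(1+\delta(B_j)\big).$$
The constant term vanishes, because $\sum_j(-1)^j\gamma_j=\nu_q-\nu_0=0$. Lemma 2.3 now gives the claim with $\omega_j=(-1)^{j+1}\gamma_j$. The numbers $\omega_1,\dots,\omega_{q-1}$ arise from $\nu_1,\dots,\nu_{q-1}$ by an invertible rational affine map, so they are algebraically independent.

*Case (B).* Use $3(q+1)$ definite variables outside $\Pi$, with cube coordinates $u_m,v_m,s_m$ indexed modulo $q+1$. Denote the coordinates in $\Pi$ by $y_i$. Let $X$ be the set of 0/1 solutions $z=(u,v,s,y)$ of
$$\sum_mu_m=\sum_mv_m=1,\qquad \sum_{i\in\Pi}y_i=b\sum_{m=0}^qm\,u_m,\qquad s_m=u_m+\sum_{j\ne m,m+1}v_j\quad(0\le m\le q).$$
A solution is specified by an index $m$ with $u_m=1$, an index $j\in\{m,m+1\}$ with $v_j=1$, and a subset of $\Pi$ of size $mb$. A generic linear combination of these equations is a single equation $\alpha\cdot z=\alpha_0$ with the same 0/1 solutions and a nonzero coefficient on every variable.

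Choose algebraically independent $\gamma_1,\dots,\gamma_q$, and let $\gamma_0=0$. Let $a$ have entry $\gamma_j$ at $v_j$, entry $\delta_i$ at $y_i$, and zeros elsewhere. Take $\rho_i=e^{\alpha_i+\varepsilon a_i}$. To meet the convention $\rho_i>1$, reflect the coordinates with $\alpha_i<0$. This reflection is independent of $\delta$ and multiplies $h$ by a positive constant, so we keep the unreflected notation.

Since $e^t>1+t$ for $t\ne0$, the function
$$G_\varepsilon(z)=2\varepsilon^{-2}\big(e^{-\alpha_0}h(z)-1-(\alpha\cdot z-\alpha_0+\varepsilon a\cdot z)\big)$$
tends to $+\infty$ off $X$, and to $g(z)=(a\cdot z)^2$ on $X$. At $\delta=0$ the limit is $g_0=\sum_j\gamma_j^2v_j$, which is affine on $X$.

Fix $\pi$. Let $z_m$ and $z'_m$ be the solutions specified by $(m,m,Y_m)$ and $(m,m+1,Y_m)$, and let $Z_\pi$ consist of these $2(q+1)$ points. The linear function
$$\sum_{j=1}^qj\sum_{i\in B_j}y_i-b\sum_{m=0}^q\binom{m+1}{2}u_m$$
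is nonnegative on $X$ and vanishes exactly on $Z_\pi$. So $Z_\pi$ is a lower face of $g_0$.

We have $\sum_m(z'_m-z_m)=0$. The coordinates $u$ and $v$ show that, up to scaling, there is no other dependence. For this circuit,
$$\lambda\cdot g=\sum_{m=0}^q\Big[(\gamma_{m+1}+\delta(Y_m))^2-(\gamma_m+\delta(Y_m))^2\Big]=-2\sum_{j=1}^q\gamma_j\delta(B_j).$$
Lemma 2.3 applies with $\omega_j=-2\gamma_j$. □

### 5.2. PROOF OF THEOREM 3.1

We count the regions cut out by the linear forms in (5.1). The argument extends Zuev's (1989) count of threshold functions from two coefficient values to many.

*Choice of blocks.* Let $n$ be large and put $\Lambda=\log n$. Choose $C=2^r$ with $n/(2\Lambda^3)<C\le n/\Lambda^3$. Set
$$q=C+2,\qquad \kappa=\lceil10\Lambda^2\rceil,\qquad R=q(\kappa+2)+\lceil2n/C\rceil+3(q+1)=O(n/\Lambda).$$

Treat the two kinds of variables, mixed and definite, separately. A kind with fewer than $R$ variables contributes nothing to $\Pi$. For any other kind, call all but $R$ of its variables *free*, and let $N_*$ be their number. Let its block size $b_*$ be the least odd integer that is at least $N_*/C+\kappa$. Put its free variables into $\Pi$, with enough others of the same kind to make $qb_*$ in total. At least $3(q+1)$ variables of this kind remain outside $\Pi$.

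If the mixed variables contribute, then (A) holds. Otherwise (B) holds. The total number of free variables is $N\ge n-2R$.

Call a colouring $\chi$ of the free variables with colours $1,\dots,C$ *balanced* if each colour has at most $b_*$ variables of each kind. A balanced colouring extends to an admissible partition, with colour $j$ inside $B_j$. For $\delta$ supported on the free variables, the form in (5.1) becomes $\sum_i\omega_{\chi(i)}\delta_i$. Let $\mathcal H$ be the arrangement in $\mathbb R^N$ of the kernels of these forms, over all balanced $\chi$.

*Regions give distinct triangulations.* Every region of $\mathcal H$ contains arbitrarily small vectors $\delta$, so Proposition 5.1 assigns a generic box to it. Two regions differ in the sign of some form. One of their boxes then has $Z_\pi^+$ as a lower face, and the other has $Z_\pi^-$. These sets are disjoint and their convex hulls meet, so no triangulation contains both.

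A real arrangement has at least as many regions as it has *flats*, that is, distinct intersections of its hyperplanes. Indeed, the number of regions is the sum over the flats of the absolute values of the Möbius function, and none of these values is zero (Zaslavsky, 1975; Zuev, 1989). It remains to count flats.

*Counting flats.* Put $p=\lfloor N-20N/\ln N\rfloor$, and choose colourings $\chi_1,\dots,\chi_p$ independently and uniformly. The number of variables of a given kind and colour is binomial, with mean at most $2\Lambda^3$. By Bernstein's inequality, it exceeds its mean by $\kappa$ with probability at most
$$\exp\Big(-\frac{\kappa^2}{4\Lambda^3+2\kappa/3}\Big)\le n^{-20}.$$
So all $p$ colourings are balanced with probability $1-o(1)$.

Identify the colours with $\{\pm1\}^r$. For $1\le s\le r$, let $W_s$ be the $p\times N$ matrix whose $(l,i)$ entry is coordinate $s$ of $\chi_l(i)$. Its entries are independent uniform signs. A subspace of dimension $j$ contains at most $2^j$ sign vectors, so $W_s$ has rank less than $p$ with probability at most $2^{p-N}$. Together with Lemma 2.2, this shows that at least half of the $2^{rpN}$ tuples are *good*, in the following sense:

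- all the colourings are balanced;
- every $W_s$ has rank $p$;
- the only sign vectors in the row space of each $W_s$ are its rows and their negatives.

A good tuple determines a flat, the kernel of the matrix $W=(\omega_{\chi_l(i)})_{l,i}$. Suppose another tuple, with matrix $W'$, determines the same flat. Then all minors of order $p+1$ of $\binom{W}{W'}$ vanish. These minors are integer polynomials in the algebraically independent numbers $\omega_1,\dots,\omega_C$, so they vanish identically.

Substitute for each $\omega_j$ coordinate $s$ of colour $j$. It follows that every row of $W'_s$ lies in the row space of $W_s$, and so is one of $2p$ vectors. The matrices $W'_1,\dots,W'_r$ determine the tuple. Hence each flat comes from at most $(2p)^{rp}$ good tuples, and
$$\log T(n,k)\ge rp\big(N-\log(2p)\big)-1 .$$
Here $r\ge\Lambda-3\log\Lambda-1$, and both $p$ and $N$ are $n-O(n/\Lambda)$. This proves the estimate.

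For $k=0$ only case (A) is used. There all ratios tend to $-1$ as $\varepsilon\downarrow0$, and the unused ratios can be chosen near $-1$ as well. □

### 5.3. PROOF OF THEOREM 4.1

We show that $O(\log n)$ rounds of $n^{O(n)}$ comparisons determine the triangulation. Repeated doubling of this kind underlies Gusfield's (1980) bound for parametric shortest paths. Counting sign vectors round by round appears in Mulmuley (1999), and a related recursion for integer programs in Jansen and Rohwedder (2019).

Write $g=g_\theta$. Let $A$ be the matrix with columns $(1,S)$, $S\in\{0,1\}^n$. Put $K=n+2$ and $\mathcal B=\{0,\dots,K\}^{n+1}$. For an integer vector $y=(y_0,\dots,y_n)$, define
$$I(y)=\min\{g\cdot\mu:\ A\mu=y,\ \mu\ge0\text{ integer}\},$$
with value $+\infty$ if there is no feasible $\mu$. Ties are always broken in a fixed order.

*First stage.* We compute $I(y)$, and a minimizer $\mu(y)$ when one exists, for all $y\in\{0,\dots,2K\}^{n+1}$. No comparison is needed when $y_0\le1$. Otherwise,
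$$I(y)=\min\{I(y')+I(y-y'):\ 0\le y'\le y,\ y'_0=\lfloor y_0/2\rfloor\}.$$
This takes $\lceil\log 2K\rceil$ rounds.

*Second stage.* Put $L_r=2^{2^r}$. For $b,b'\in\mathcal B$, define
$$F_0(b,b')=I(2b-b'),\qquad F_{r+1}(b,b')=\min_{b''\in\mathcal B}\{L_rF_r(b,b'')+F_r(b'',b')\}.$$
Stop at the least $J$ for which $L:=L_J>(n+1)!$. Then $J=O(\log n)$. These values have two properties.

(a) A finite $F_r(b,b')$ equals $g\cdot\mu$ for some $\mu\ge0$ with $A\mu=L_rb-b'$.

(b) Suppose $\mu\ge0$ is integer, has at most $K$ nonzero entries, all less than $L_r$, and satisfies $A\mu=L_rb-b'$. Then $F_r(b,b')\le g\cdot\mu$.

Both hold for $r=0$, and (a) follows directly by induction. For the inductive step of (b), write $\mu=L_r\mu'+\mu''$, where $\mu'$ and $\mu''$ have integer entries in $[0,L_r)$. Set $b''=L_rb-A\mu'$. Then $L_rb''=b'+A\mu''$, whose coordinates lie between $0$ and $K+K(L_r-1)=KL_r$. So $b''\in\mathcal B$, and the induction hypothesis applies to $\mu'$ and $\mu''$.

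*Last round.* Compare $F_J(b,0)$ with $L\,I(b)$ for every $b\in\mathcal B$.

We claim that, for generic $g$, a nonempty set $V$ of at most $n+1$ vertices is a lower face if and only if every nonempty $U\subseteq V$ satisfies
$$\mu(b)=\mathbf 1_U\quad\text{and}\quad F_J(b,0)\ge L\,I(b),\qquad\text{where }b=A\mathbf 1_U.\tag{5.4}$$

If $V$ is a lower face, so is $U$. Then $\mathbf 1_U$ is the unique minimizer of $g\cdot\mu$ over all real $\mu\ge0$ with $A\mu=b$. With (a), this gives (5.4).

Now suppose $V$ is not a lower face. The unique real minimizer $\mu^*$ for the right side $A\mathbf 1_V$ is supported on a lower face, so $g\cdot(\mathbf 1_V-\mu^*)>0$. Write $\mathbf 1_V-\mu^*\in\ker A$ as a sum of circuit dependences that agree with it in sign. One of them, $\lambda$, has $g\cdot\lambda>0$, and its positive support $U$ lies in $V$. By Cramer's rule, we may scale $\lambda$ to have integer entries of absolute value at most $(n+1)!$. Property (b) applies to $L\mathbf 1_U-\lambda$, and gives
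$$F_J(A\mathbf 1_U,0)<L\,g\cdot\mathbf 1_U .$$
So (5.4) fails for $U$, and the claim is proved.

Thus the outcomes of the comparisons determine the triangulation. In each round, compare all pairs of finite candidates in every minimum. This makes $n^{O(n)}$ comparisons. Which candidates are finite does not depend on $\theta$. Once the earlier outcomes are fixed, each finite candidate is a fixed linear combination of the values $g_\theta(S)$, and so is a polynomial of degree at most $d$ in $\theta$. By Lemma 2.1, the round has at most $(d\,n^{O(n)})^p$ outcomes. Multiplying over the $O(\log n)$ rounds completes the proof. □

### 5.4. PROOF OF THEOREM 4.2

Let $\tau$ be the lower triangulation of the restriction of $h$ to the subsets of $D$. By Theorem 4.1, there are $2^{O(k^2\log^2(k+2))}$ possibilities for $\tau$. For $k\le1$ there is only one.

PROPOSITION 5.2. *Over all generic boxes with a given sign pattern and a given $\tau$, at most $n!\,k!\,2^{O(n)}$ simplices occur as cells for $h$ or for $-h$.*

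*Proof.* Cases persist under perturbation, so we may assume that the numbers $|h(S)|$ are distinct. Exchanging the roles of the two bounds of a mixed variable reflects the cube, inverts $\rho_i$, and multiplies $h$ by a negative constant. At the cost of a factor $2^n$, we may therefore assume $a_i=\ln|\rho_i|>0$ for all $i$.

Fix $g\in\{h,-h\}$, and let the cell $\sigma$ be the set of minimizers of $g(S)+c(S)$. Call a vertex positive or negative according to the sign of $g$. This sign depends only on the parity of $|S\cap M|$.

*Positive vertices of $\sigma$.* If $S\in\sigma$ is positive and $i\in M$, then $g(S\triangle\{i\})<0<g(S)$. Hence $c(S\triangle\{i\})>c(S)$, and so $S\cap M=\{i\in M:c_i<0\}$. All positive vertices of $\sigma$ therefore lie in one copy of the $D$-cube, where they form a face of $\tau$ or the empty set. A 0/1 simplex of dimension $k$ has volume at least $1/k!$, so $\tau$ has at most $k!$ cells. This leaves at most $2^{n-k}\,k!\,2^{k+1}$ possibilities.

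*Negative vertices of $\sigma$.* Let $S\in\sigma$ be negative, and put $t_S=e^{a(S)}$. For every other negative vertex $S'$, strict convexity gives
$$c(S')-c(S)\ge e^{a(S')}-e^{a(S)}>t_S\big(a(S')-a(S)\big).$$
Put $\beta_i(t)=ta_i-c_i$. Then $S$ is the unique maximizer of $\sum_{i\in S'}\beta_i(t_S)$ over the negative vertices $S'$. This remains true after a small change of $c$. So we may assume that the zeros $c_i/a_i$ and the numbers $t_S$ are all distinct.

Let $P(t)=\{i:\beta_i(t)>0\}$. If $P(t_S)$ is negative, then $S=P(t_S)$. Otherwise $S=P(t_S)\triangle\{j\}$, where $j$ is the unique minimizer of $|\beta_j(t_S)|$ over $M$. (In coding theory this is Wagner's rule; see Silverman and Balser, 1954.) In the second situation, give the point $t_S$ the label $j$. Also give the label $j$ to the zero $c_j/a_j$, for each $j\in M$.

At every labelled point, the label is the unique minimizer of $|\beta_j|$ over $M$. Since $\beta_i^2-\beta_j^2$ changes sign at most twice, distinct labels cannot occur in the order $i,j,i,j$. This is the argument of Davenport and Schinzel (1965). The labels thus define a noncrossing partition of at most $2n+1$ points, and there are at most $4^{2n+1}$ such partitions. Each class contains exactly one zero, which identifies its label.

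The negative vertices of $\sigma$ are therefore determined by three items:

- the order of the $n$ zeros;
- a word of length at most $2n+1$ recording, from left to right, whether each point is a zero, a labelled $t_S$ or an unlabelled $t_S$;
- the noncrossing partition.

There are $n!\,2^{O(n)}$ choices in all. □

For each simplex $\sigma$ counted by the proposition, and each vertex $S\notin\sigma$, take the difference between $h(S)$ and the value at $S$ of the affine interpolant of $h$ on $\sigma$. This is a polynomial of degree at most $n$ in $\rho$. The signs of these polynomials determine which simplices are cells for $h$ and for $-h$. Lemma 2.1 gives
$$T(n,k)\le2^{O(k^2\log^2(k+2))}\big(n!\,k!\,2^{O(n)}\big)^n .$$
Since $nk\log(k+2)\le n^2+k^2\log^2(k+2)$, the stated bound follows.

For $k=0$ there is only one $\tau$. Multiplying each difference by the product of the reference bounds makes it a polynomial of degree $n$ in the bounds. This proves the last assertion. □

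## 6. Comparison with Other Counts

### 6.1. DIRECT SIGN COUNTING

The cube has at most $2^{n(n+2)}$ circuits. Applying Lemma 2.1 to all of them gives the bound $2^{O(n^3)}$ mentioned in the introduction.

For $k=n$, this bound cannot be improved just by discarding simplices that never occur as cells. To see this, write the cube as $\{\pm1\}^n$. By Lemma 2.2, its vertices span $2^{(1-o(1))n^2}$ different subspaces $U$. Choose $\alpha$ orthogonal to $U$ and to no vertex outside $U$. The vertices in $U$ form a lower face of $e^{\alpha\cdot z}$. A nearby generic box triangulates that face, and so has a lower face with affine hull $U$. A cell has at most $2^{n+1}$ faces, and reflections cost a factor of at most $2^n$. Hence $2^{(1-o(1))n^2}$ different cells occur. Theorem 4.1 avoids this difficulty by choosing its comparisons adaptively.

### 6.2. SYMMETRIC AND POSITIVE BOXES

One list describes the hull over all boxes symmetric about the origin (Adams et al., 2019). By Theorems 3.1 and 4.2, an arbitrarily small neighbourhood of one such box needs $n^{(1+o(1))n^2}$ lists. For positive boxes the concave envelope has a single triangulation (Tawarmalani et al., 2013), so all the cases in Theorem 3.1 come from the convex envelope.

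These bounds concern tables of explicit formulas in the original variables. They do not bound the size of an extended formulation or the time needed to separate a point.

## 7. Conclusions

A table of rational facet formulas for $x_1\cdots x_n$ needs at least $n^{(1-o(1))n^2}$ cases for every sign pattern of nonzero bounds. The exponent is sharp when all but $o(n/\sqrt{\log n})$ variables have mixed sign domains. When a constant fraction of the variables are definite, our bounds on $\log T(n,k)$ differ by a factor $O(\log n)$. Whether $T(n,n)=n^{(1+o(1))n^2}$ remains open.

## Appendix

*Proof of Proposition 1.1.* For an $n$-simplex $\sigma$ of vertices, let $\ell_\sigma$ be the affine interpolant of the monomial on $\sigma$. Its coefficients are rational in the bounds and are defined for every box.

For each case, list the inequalities given by $\ell_\sigma$ for the cells of its two triangulations. Any box is a limit of generic boxes of a single case. The inequalities of that case remain valid in the limit. They are tight at the vertices of simplices that cover the box, so they still give both envelopes. Hence $T(n,k)$ lists suffice.

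Conversely, take a table and a case. At each box of this case, some list describes the hull, and so contains every nonvertical facet inequality. There are finitely many choices of a list and an assignment of its inequalities to the cells. The boxes of the case form a nonempty open set, so one choice occurs on a Zariski dense set of boxes. For that choice, the inequality assigned to each cell $\sigma$ agrees with $\ell_\sigma$ as a rational function. Associate this list with the case.

Suppose two cases receive the same list. Then all the interpolating inequalities of the first case are valid at a generic box of the second. Each cell of the first is therefore a cell of the corresponding triangulation of the second, and the cases coincide. □

*Proof of Lemma 2.3.* Adding one affine function to all the functions, we may assume that $g_0$ is zero on $Z$ and positive on $X\setminus Z$. Suppose $\lambda\cdot g>0$, and put
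$$t=\frac{\lambda\cdot g}{\sum_{z\in Z^+}\lambda_z}>0 .$$
On $Z$, the function $g-t\mathbf 1_{Z^+}$ is orthogonal to the only affine dependence. It is therefore the restriction of an affine function $\ell$, which can be chosen to depend linearly on $g|_Z$. For $g$ close to $g_0$, $\ell$ is small. Then $g-\ell$ is zero on $Z^-$ and positive elsewhere in $X$.

Since $Z^-$ is affinely independent, there are affine functions $\ell_\varepsilon\to\ell$ that agree with $G_\varepsilon$ on $Z^-$. For small $\varepsilon$, the difference $G_\varepsilon-\ell_\varepsilon$ is positive at every other vertex. For the other sign, replace $\lambda$ by $-\lambda$. □

## References

1. Adams, W., Gupte, A. and Xu, Y. (2019), Error bounds for monomial convexification in polynomial optimization, *Mathematical Programming* 175, 355–393.
2. Al-Khayyal, F.A. and Falk, J.E. (1983), Jointly constrained biconvex programming, *Mathematics of Operations Research* 8, 273–286.
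3. Alon, N. (1986), The number of polytopes, configurations and real matroids, *Mathematika* 33, 62–71.
4. Davenport, H. and Schinzel, A. (1965), A combinatorial problem connected with differential equations, *American Journal of Mathematics* 87, 684–694.
5. De Loera, J.A., Rambau, J. and Santos, F. (2010), *Triangulations: Structures for Algorithms and Applications*, Springer.
6. Goodman, J.E. and Pollack, R. (1986), Upper bounds for configurations and polytopes in $\mathbb R^d$, *Discrete and Computational Geometry* 1, 219–227.
7. Gusfield, D. (1980), *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, University of California, Berkeley.
8. Jansen, K. and Rohwedder, L. (2019), On integer programming and convolution, *Proceedings of ITCS 2019*.
9. Lee, J., Skipper, D. and Speakman, E. (2026), On the convex hull of the graph of a simple monomial, arXiv:2605.01493.
10. McCormick, G.P. (1976), Computability of global solutions to factorable nonconvex programs: Part I, *Mathematical Programming* 10, 147–175.
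11. Meyer, C.A. and Floudas, C.A. (2003), Trilinear monomials with positive or negative domains: Facets of the convex and concave envelopes, in *Frontiers in Global Optimization*, Kluwer.
12. Meyer, C.A. and Floudas, C.A. (2004), Trilinear monomials with mixed sign domains: Facets of the convex and concave envelopes, *Journal of Global Optimization* 29, 125–155.
13. Mulmuley, K. (1999), Lower bounds in a parallel model without bit operations, *SIAM Journal on Computing* 28, 1460–1509.
14. Odlyzko, A.M. (1988), On subspaces spanned by random selections of ±1 vectors, *Journal of Combinatorial Theory A* 47, 124–133.
15. Pollack, R. and Roy, M.-F. (1993), On the number of cells defined by a set of polynomials, *Comptes Rendus de l'Académie des Sciences* 316, 573–577.
16. Rikun, A.D. (1997), A convex envelope formula for multilinear functions, *Journal of Global Optimization* 10, 425–437.
17. Silverman, R.A. and Balser, M. (1954), Coding for constant-data-rate systems, *IRE Transactions on Information Theory* 4, 50–63.
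18. Tawarmalani, M., Richard, J.-P.P. and Xiong, C. (2013), Explicit convex and concave envelopes through polyhedral subdivisions, *Mathematical Programming* 138, 531–577.
19. Warren, H.E. (1968), Lower bounds for approximation by nonlinear manifolds, *Transactions of the American Mathematical Society* 133, 167–178.
20. Zaslavsky, T. (1975), Facing up to arrangements, *Memoirs of the American Mathematical Society* 154.
21. Zuev, Yu.A. (1989), Asymptotics of the logarithm of the number of threshold functions of the algebra of logic, *Soviet Mathematics Doklady* 39, 512–513.
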